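# A Short Proof of Fuchs's Theorem on Sparse Recovery in Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $b=Ax_o+e$, where the real matrix $A$ has unit columns and mutual coherence $M>0$, the vector $x_o$ has fewer than $\frac12(1+\frac1M)$ nonzero entries, and $\|e\|_2\le\epsilon$. We consider least squares with an $\ell_1$ penalty whose weight exceeds an explicit multiple of $\epsilon$. Its minimizer then selects no atom outside the support of $x_o$. It also has the signs of $x_o$ if the nonzero entries of $x_o$ are large enough relative to $\epsilon$ and to the penalty weight. We give a short, self-contained proof of this theorem of Fuchs, with the original constants.**

**The proof deletes the wrong coefficients of a representation and multiplies the error in the others by a single scalar. This strictly lowers the criterion. No dual certificate, matrix inverse, or projection onto the span of the true atoms is needed.**

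***Index Terms*—Basis pursuit denoising, bounded noise, Lasso, mutual coherence, sparse representations, support recovery.**

## I. Introduction

A signal that is a combination of a few atoms from a redundant dictionary has many other representations in that dictionary. Sparse recovery asks whether a tractable program can single out the short one. For exact observations and a sufficiently incoherent dictionary, minimizing the $\ell_1$ norm of the coefficients does so [1]–[4].

With noise, the coefficients cannot be found exactly, but one can still ask for their locations and signs. Fuchs [5, Theorem 4] gave explicit conditions on the coherence, the sparsity, the noise level, and the penalty weight under which penalized least squares selects only true atoms. He added a lower bound on the coefficients under which it selects all of them. Closely related results are due to Tropp [6], [7] and to Donoho, Elad, and Temlyakov [8], and the question has been studied extensively in statistics [9], [10].

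The earlier arguments known to us that reach Fuchs's constants have two stages. They first establish a recovery criterion involving the pseudoinverse of the matrix of true atoms. They then verify this criterion from the coherence. We show that the criterion can be bypassed. A representation that uses a wrong atom is improved by a move that involves just two vectors: its wrong part, and its error on the true support.

Section II fixes the setting, and Section III records two immediate inequalities. The theorem is stated and proved in Section IV. Section V compares the proof with earlier ones, credits the ideas it shares with them, and gives two extensions.

## II. Problem Formulation

### A. Noiseless Case

Let $A$ be a real $(n,m)$ matrix whose columns $a_j$, the atoms, have unit Euclidean norm. Its mutual coherence is

$$M=\max_{i\ne j}|a_i^Ta_j|.$$

We assume $M>0$, which is automatic when $m>n$. Let $x_o$ have support $S$, and put $p=|S|$. The classical condition for recovering $x_o$ from $Ax_o$ by $\ell_1$ minimization is $p<\frac12(1+\frac1M)$ [2]–[4]. We work in this whole range, and fix a number $\beta$ with

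$$Mp\le\beta<\frac{1+M}{2}. \tag{1}$$

This includes the hypothesis $Mp\le\beta\le\frac12$ of [5]. We write

$$\gamma=1+M-\beta,\qquad \theta=\beta/\gamma<1.$$

### B. Noisy Case

The observation is $b=Ax_o+e$ with $\|e\|_2\le\epsilon$, and the program is

$$\min_x F(x),\qquad F(x)=\tfrac12\|b-Ax\|_2^2+h\|x\|_1,\qquad h>0. \tag{QP}$$

A minimizer exists because $F$ is continuous and $F(x)\ge h\|x\|_1$. We put $x_m=\min_{i\in S}|x_{o,i}|$, with $x_m=\infty$ if $S$ is empty.

## III. Preliminary Remarks

### A. Coherence

Every entry of $A^TA-(1+M)I$, on or off the diagonal, has absolute value at most $M$. Hence, for all vectors $f$ and $g$,

$$\left|(Af)^TAg-(1+M)f^Tg\right|\le M\|f\|_1\|g\|_1. \tag{2}$$

### B. A Necessary Condition for Optimality

If $x$ minimizes $F$, then

$$|a_i^T(b-Ax)|\le h\qquad\text{for all } i. \tag{3}$$

Indeed, adding $t$ to $x_i$ changes $F$ by at most $-t\,a_i^T(b-Ax)+h|t|+t^2/2$. If (3) failed, this would be negative for a small $t$ of suitable sign.

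## IV. Recovery Properties of (QP)

*Theorem 1 (Fuchs):* In the setting of Section II, assume (1) and let

$$h>h_o:=\frac{\epsilon}{1-\theta}=\left(1+\frac{\beta}{1+M-2\beta}\right)\epsilon .$$

Then (QP) has a unique minimizer $x(h)$. Its support is contained in $S$, and

$$\|x(h)-x_o\|_\infty\le\frac{h+\epsilon}{\gamma}. \tag{4}$$

If moreover

$$x_m>\left(\frac1{1+M-\beta}+\frac1{1+M-2\beta}\right)\epsilon, \tag{5}$$

then $x(h)$ and $x_o$ have the same support and signs for every $h$ in the nonempty interval $h_o<h<\gamma x_m-\epsilon$.

This interval contains all $h$ slightly above $h_o$, which is the choice made in [5].

*Proof:* We begin with the support. Write an arbitrary vector as $x=x_o+y+z$, with $y$ supported on $S$ and $z$ supported off $S$. Choose the scalar $\lambda$ so that

$$w=Az-\lambda Ay\quad\text{is orthogonal to } Ay,$$

taking $\lambda=0$ if $Ay=0$. Then $\|w\|_2\le\|Az\|_2\le\|z\|_1$. Put $c=\lambda y$. We compare $x$ with

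$$x'=x-z+c=x_o+(1+\lambda)y .$$

Since $Ac$ is orthogonal to $A(c-z)=-w$, Cauchy–Schwarz and (2) with $f=c$, $g=c-z$ give

$$(1+M)\|c\|_1^2\le p(1+M)\|c\|_2^2\le\beta\|c\|_1\big(\|c\|_1+\|z\|_1\big).$$

Thus $\|c\|_1\le\theta\|z\|_1$, and so $\|x\|_1-\|x'\|_1\ge(1-\theta)\|z\|_1$.

The residual of $x'$ is $r=e-(1+\lambda)Ay$, and that of $x$ is $r-w$. By orthogonality, $w^Tr=w^Te\le\epsilon\|z\|_1$. Therefore

$$
\begin{aligned}
F(x)-F(x')&=\tfrac12\|w\|_2^2-w^Tr+h\big(\|x\|_1-\|x'\|_1\big)\\
&\ge\big((1-\theta)h-\epsilon\big)\|z\|_1 .
\end{aligned} \tag{6}
$$

The factor in front of $\|z\|_1$ is positive because $h>h_o$. Hence every minimizer has $z=0$.

Now let $x=x_o+y$ be a minimizer. Since $Ay=e-(b-Ax)$, (3) gives $|a_i^TAy|\le h+\epsilon$. Apply (2) with $g=y$ and with $f$ the coordinate vector at which $|y_i|$ is largest:

$$(1+M)\|y\|_\infty\le h+\epsilon+M\|y\|_1\le h+\epsilon+\beta\|y\|_\infty .$$

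This is (4). No entry on $S$ can then vanish or change sign when $h+\epsilon<\gamma x_m$, and (5) says exactly that $h_o+\epsilon<\gamma x_m$.

Finally, (2) gives $\|Af\|_2^2\ge\gamma\|f\|_2^2$ for $f$ supported on $S$. So $F$ is strictly convex on these vectors, and the minimizer is unique. □

## V. Conclusion

### A. Summary

The threshold $h_o$ can be read off from (6). Deleting one unit of $\ell_1$ mass from the wrong atoms saves $h$. Rescaling the error on the true atoms costs at most $\theta h$ in the penalty, and the two changes together cost at most $\epsilon$ in the fit. The move is therefore profitable as soon as $h>\theta h+\epsilon$.

### B. Comparison With Other Methods and Results

Let $A_S$ be the matrix of true atoms and $A_S^+$ its pseudoinverse. We know of three earlier routes that lead to these constants. Each passes through the quantity $\max_{j\notin S}\|A_S^+a_j\|_1$, or a signed version of it, and needs a separate estimate of that quantity.

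*Certifying a candidate.* Fuchs [5] writes a candidate supported on $S$ in terms of $A_S^+$ and checks the subgradient conditions off $S$. He relies on a uniqueness criterion and on an entrywise bound for $(A_S^TA_S)^{-1}$, both taken from [4]. Tropp's journal proof [7] and Wainwright's primal–dual witness method [9] also solve the problem restricted to $S$ and then show that the solution is globally optimal. Our proof has no restricted problem and uses no sufficient condition for optimality. Inequality (6) treats all vectors at once.

*Projecting onto the true span.* The idea of improving a representation by exchanging its wrong atoms for true ones goes back to Tropp [6]. He replaces $x$ by the coefficient vector $A_S^+Ax$ and controls the change with his exact recovery coefficient. Our comparison is of the same kind, but it replaces this $p$-dimensional regression by the choice of one scalar. This is possible because the residual of $x'$ differs from the noise only by a multiple of $Ay$, so orthogonality to that one vector is enough.

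*Eliminating variables from the optimality conditions.* Van de Geer and Bühlmann [10, Lemmas 6.1 and 6.2] eliminate the true coefficients from the Karush–Kuhn–Tucker equations and use the positivity of a Schur complement. The scalar $\lambda$ already appears in their work, as the coefficient behind their restricted regression condition, and they bound it by coherence in their Section 4. To reach support recovery, they convert that bound into the irrepresentable condition [10, Theorem 5.1] and then apply the two lemmas. We use $\lambda$ directly to build a better point, which removes both the conversion and the elimination.

The remaining ingredients are standard. Inequality (2) is the usual coherence estimate, whose case $Ag=0$ underlies the noiseless results [2], [3]. The passage from (3) to (4) is a diagonal dominance argument of the kind used in [11]. What we have not found elsewhere is the comparison with $x_o+(1+\lambda)y$.

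### C. Extensions

Neither of the following results is needed for Theorem 1. The first shows a benefit of moving along a line through $x_o$: the move can be made to respect constraints that a projection onto the true span may violate.

*Proposition 1:* Assume (1) and $h>h_o$. Let $C$ be a convex set that contains $x_o$ and is stable under setting the entries outside $S$ to zero. Then every minimizer of $F$ over $C$ is supported on $S$.

Examples are the nonnegative orthant, when $x_o\ge0$, and any box containing $0$ and $x_o$.

*Proof:* For $x\in C$, define $y,z,\lambda$ as before, and let $\mu$ be the point of $[-1,0]$ nearest to $\lambda$. Redefine $c,w,x',r$ with $\mu$ in place of $\lambda$. Then $x'$ lies between $x_o$ and $x_o+y$, so it belongs to $C$. Since $\mu$ lies between $0$ and $\lambda$, we still have $\|c\|_1\le\theta\|z\|_1$ and $\|w\|_2\le\|Az\|_2$. Moreover,

$$w^Tr=w^Te-(1+\mu)(\lambda-\mu)\|Ay\|_2^2\le w^Te,$$

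because $1+\mu\ge0$, and $\lambda<\mu$ only when $\mu=-1$. Thus (6) still holds. □

The second result shows that nothing is lost, in the worst case, by using a single direction. Keeping the term discarded in $\|w\|_2\le\|Az\|_2$ gives the best threshold that depends only on $M$, $p$, and $\epsilon$.

*Proposition 2:* Assume $p\ge1$ and (1) with $\beta=Mp$, and put $h_*=h_o\sqrt{1-M\theta}$. If $h>h_*$, every minimizer of (QP) is supported on $S$. For each $h$ with $0<h<h_*$, there is an instance with $n=m=p+1$ and the same $M,p,\epsilon$ in which no minimizer is supported on $S$.

*Proof:* Use the notation of the proof of Theorem 1, with $z\ne0$. Put $s=\|c\|_1/\|z\|_1\le\theta$ and $k=\gamma/p\le1$. Since $\|Ac\|_2^2\ge\gamma\|c\|_2^2\ge k\|c\|_1^2$, we have

$$\|w\|_2^2=\|Az\|_2^2-\|Ac\|_2^2\le(1-ks^2)\|z\|_1^2 .$$

The first line of (6) now gives $F(x)>F(x')$ whenever $h>\sqrt{1-ks^2}/(1-s)$. This ratio increases on $[0,1)$, since its derivative has the sign of $1-ks$, and the same holds after multiplying by $\epsilon$. With that factor, the estimate reads

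$$F(x)-F(x')\ge\Big(h(1-s)-\epsilon\sqrt{1-ks^2}\Big)\|z\|_1\ge(1-s)(h-h_*)\|z\|_1,$$

where we used $k\theta^2=M\theta$. (The ratio above is the threshold for $h$ measured in units of $\epsilon$.) This proves the first claim.

For the second, take unit vectors $a_1,\dots,a_{p+1}$ with all mutual inner products equal to $-M$. They exist because the smallest eigenvalue of the prescribed Gram matrix is $1-Mp>0$. Let $S=\{1,\dots,p\}$, and put

$$v=a_1+\dots+a_p,\qquad q=a_{p+1}+\frac M\gamma v,\qquad b=-\frac h\gamma v+\epsilon\frac{q}{\|q\|_2}.$$

For $i\in S$ we have $a_i^Tv=\gamma$ and $a_i^Tq=0$, and hence $\|q\|_2^2=a_{p+1}^Tq=1-M\theta$. It follows that $a_i^Tb=-h$ on $S$, so $F(x)\ge F(0)$ for every $x$ supported on $S$. On the other hand,

$$a_{p+1}^Tb=\theta h+\epsilon\sqrt{1-M\theta}>h,$$

so a small positive weight on $a_{p+1}$ gives a value below $F(0)$. □
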